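# Anchored Gradient Descent with a Known Horizon and a Generic Anchor Converges Root-Exponentially on Polyhedral Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal anchored gradient descent solves monotone inclusions $0\in F(z)+A(z)$, with $F$ being $L$-Lipschitz, using one fixed anchor and no optimism. Cai and Zheng proved that its last iterate has tangent residual $O(1/\sqrt T)$. We ask how much a different schedule can gain on polyhedral problems, such as matrix games and linear programs.

We construct a schedule that depends only on $L$ and the horizon $T$. It keeps the $O(1/\sqrt T)$ guarantee in general. On every solvable polyhedral problem it attains residual $O(e^{-c\sqrt T})$ for all anchors outside finitely many hyperplanes, with constants depending on the problem and the anchor. A problem-dependent step size gives $O(e^{-cT})$, at the price of the worst-case guarantee.

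We also prove lower bounds on planar bilinear games, for preset step sizes in $(0,1/L]$ and anchor weights in $[0,1]$. The exponent $\sqrt T$ is optimal among schedules that amplify errors by a bounded factor. It is optimal up to a factor $\log^4T$ among schedules with any worst-case convergence guarantee. Without the horizon, even $O(T^{-1-\epsilon})$ is impossible.

## 1 Introduction

We consider the monotone inclusion
$$0\in F(z)+A(z),\tag{1}$$
with $F:\mathbb R^d\to\mathbb R^d$ monotone and $L$-Lipschitz, $A$ maximally monotone, and a nonempty solution set $S$. We call the problem *polyhedral* if $F$ is piecewise affine and $A=\partial g$ for a proper convex function $g$ with polyhedral epigraph.

**Example 1 (Zero-sum games).** For polytopes $\mathcal X,\mathcal Y$, the game $\min_{x\in\mathcal X}\max_{y\in\mathcal Y}x^\top By$ is polyhedral. Here $F(x,y)=(By,-B^\top x)$, and $A$ is the normal cone of $\mathcal X\times\mathcal Y$. This covers matrix games and extensive-form games in sequence form.

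**Example 2 (Linear and quadratic programs).** The optimality conditions of linear programs, convex quadratic programs and the Lasso are polyhedral. So are monotone linear complementarity problems.

Accuracy is measured by the tangent residual $r^{\tan}(z):=\inf_{c\in A(z)}\|F(z)+c\|$.

**Anchored Gradient Descent.** Anchoring [Hal67] pulls each iterate toward the starting point $z_0$. Combined with a gradient step and the resolvent $J_{\alpha A}=(\mathrm{Id}+\alpha A)^{-1}$, it gives
$$z_{t+1}=J_{\alpha_tA}\big[(1-\beta_t)z_t+\beta_tz_0-\alpha_tF(z_t)\big].\tag{P-AGD}$$
Ryu, Yuan and Yin [RYY19] introduced the case $A=0$, for which Surina et al. [SST+26] and Chen [Che26] obtained the rate $O(1/\sqrt T)$. Cai and Zheng [CZ26] proposed the composite method. They proved the same rate for every $A$, with $\alpha_t=1/(L\sqrt{t+\gamma})$, $\beta_t=\gamma/(t+\gamma)$ and $\gamma\ge2$. Adding optimism gives the optimal worst-case rate $O(1/T)$ [YR21, COZ24].

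**Fast Rates on Polyhedral Problems.** In the worst case, anchoring alone and optimism alone have the same guarantee. On polyhedral problems they have looked very different. Extragradient and optimistic gradient converge linearly on Example 1 [Tse95, WLZL21], whereas a fixed anchor introduces a bias that the usual schedules remove only polynomially.

The known remedies change the algorithm. They restart or move the anchor [PML+21, LY24], or they regularize only one player and alternate the updates [ASAI26]. Unusual step sizes also accelerate unanchored methods on unconstrained bilinear games [SA25, WZCL26]. To our knowledge, no rate better than $O(1/\sqrt T)$ has been published for (P-AGD) itself on matrix games.

### 1.1 Our Results

We show that the bias can be made exponentially small by changing only the two scalar sequences, and we bound how small.

**The Smoothed Schedule.** Fix a horizon $T\ge6$ and a parameter $h\in[T^{-1/2},1]$. With $\Phi$ the standard normal distribution function, set
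$$W_t=\int_0^1 2x\,\Phi\!\left(\frac{t-(1+x)T/3}{\sqrt{T/h}}\right)dx,\qquad \beta_t=1-\frac{W_t}{W_{t+1}},\qquad \alpha_t=\frac hL(1-\beta_t).\tag{2}$$
Weights $W_t\propto t^2$ would give the familiar $\beta_t\approx2/t$. Schedule (2) follows that profile during the middle third of the run, and switches it on and off with Gaussian smoothing.

**Theorem 1.** *Run (P-AGD) with schedule (2) and $h=T^{-1/2}$. Let $z^\star$ be the solution nearest to $z_0$.*

*(a) For every problem (1), $r^{\tan}(z_T)=O(L\|z_0-z^\star\|/\sqrt T)$, with an absolute constant.*

*(b) For every polyhedral problem and every $z_0$ outside finitely many hyperplanes, there are $c,C>0$, depending on the problem and on $z_0$, such that for all $T\ge6$,*
$$\|z_T-z^\star\|+r^{\tan}(z_T)\le Ce^{-c\sqrt T}.$$

An anchor drawn from a density on $\mathbb R^d$, or on the feasible set, avoids the hyperplanes almost surely. In a matrix game with a unique equilibrium, every anchor works.

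**Lower Bounds.** A schedule is a preset sequence $(\alpha_t,\beta_t)_{0\le t<T}$. We use three properties.

- It is *admissible* if $0<\alpha_t\le1/L$ and $0\le\beta_t\le1$.
- It is *$K$-stable* if $\prod_{j=k}^{T-1}\sqrt{(1-\beta_j)^2+\alpha_j^2L^2}\le K$ for all $0\le k\le T$. Equivalently, on every problem, an error in one iterate reaches $z_T$ amplified by at most $K$.
- It is *safe* if $r^{\tan}(z_T)\le T\cdot L\operatorname{dist}(z_0,S)$ for every problem (1) and every $z_0$.

Safety only forbids blow-up. Any worst-case convergence guarantee, proportional to $L\operatorname{dist}(z_0,S)$, implies it for large $T$. The schedule of [CZ26] is admissible and $1$-stable. The schedule in Theorem 1 is admissible and $\sqrt e$-stable.

**Theorem 2.** *Choose an admissible schedule for each horizon $T$, and run it on the game $\min_{x\in\mathbb R}\max_{y\in\mathbb R}\omega Lxy$. The following hold for almost every $\omega\in(0,1/4)$ and every $z_0\ne0$, with $C$ independent of $T$.*

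*(a) If the schedules are $K_T$-stable with $1\le K_T\le e^T$, then $r^{\tan}(z_T)\ge\exp\big(-C\sqrt{T\log(eK_T)}\big)$ for infinitely many $T$.*

*(b) If they are safe for all large $T$, then $r^{\tan}(z_T)\ge\exp(-C\sqrt T\log^4T)$ for infinitely many $T$.*

*(c) If they are the prefixes of one infinite schedule, then $\sum_Tr^{\tan}(z_T)=\infty$.*

**Linear Convergence and Its Price.** For all sufficiently small $h\ge T^{-1/2}$, Theorem 3 below gives the rate $e^{-chT}$ in the setting of Theorem 1(b). So $h=1/\log T$ gives $e^{-cT/\log T}$ with no knowledge of the problem beyond $L$, and a small problem-dependent constant $h$ gives a linear rate.

These schedules are $e^{h^2T/2}$-stable. By Theorem 2(a), the exponent $hT$ is optimal for that degree of stability. By Theorem 2(b), the two faster schedules just described cannot keep a worst-case guarantee.

| Admissible schedules | Achieved | Barrier (Theorem 2) |
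|---|---|---|
| No horizon | $O(T^{-1/2})$ [CZ26] | residuals not summable |
| Known horizon, $O(1)$-stable | $e^{-c\sqrt T}$ | $e^{-C\sqrt T}$ |
| Known horizon, safe | $e^{-c\sqrt T}$ | $e^{-C\sqrt T\log^4T}$ |
| Known horizon, $e^{h^2T/2}$-stable, $T^{-1/2}\le h\le c$ | $e^{-chT}$ | $e^{-ChT}$ |

*Table 1: Anchoring alone, on a fixed polyhedral problem with a generic anchor.*

Like the linear rates for optimistic methods, our exponential rates have instance-dependent constants, which may be poor. They concern the iterate at the planned horizon. For the exceptional anchors we claim only the worst-case bound.

**Proof Idea.** Suppose that $L=1$, $A=0$ and $F(z)=M(z-z^\star)$. Then schedule (2) gives
$$W_T(z_T-z^\star)=\Big[W_0(I-hM)^T+\sum_{t<T}(W_{t+1}-W_t)(I-hM)^{T-1-t}\Big](z_0-z^\star).$$
So the last iterate is a smoothly weighted average of gradient descent iterates. Smooth weights cancel rotations very accurately. This principle is known from weighted Birkhoff averages [DY18] and adiabatic theory [GS62, Nen93], and we borrow from the latter the device of truncating a divergent expansion.

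Constraints destroy the formula, because each change of the active set can excite an undamped rotation. We show that a generic anchor selects a cone at $z^\star$ on which the problem is affine. We then build an approximate trajectory that stays in this cone at *every* time. Stability transfers its accuracy to the true iterates, so we never have to follow their active sets.

For the lower bounds, we use the standard description of the iterates on linear problems by polynomials, as in [GPDO20]. Harmonic measure shows that fast convergence on rotations forces fast progress on a very flat quadratic. Stability rules out such progress directly. Safety rules it out through a three-dimensional problem with a single kink.

## 2 Preliminaries

Norms are Euclidean, and $\Pi_X$ is the projection onto a closed convex set $X$. Our standing assumptions are:

- **(A1)** $F$ is monotone.
- **(A2)** $F$ is $L$-Lipschitz.
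- **(A3)** $A$ is maximally monotone.
- **(A4)** $S\neq\emptyset$.

All proofs take $L=1$. This loses nothing, since replacing $(F,A,\alpha_t)$ by $(F/L,A/L,L\alpha_t)$ leaves the iterates unchanged.

### 2.1 Resolvents and Stability

The following facts are in [BC17, Chapter 23]. The third applies because $F+A$ is maximally monotone.

**Proposition 1.** *Assume (A1)–(A4) and let $\alpha>0$.*

*(i) $J_{\alpha A}$ is everywhere defined and nonexpansive.*

*(ii) $c\in A(z)$ if and only if $z=J_{\alpha A}(z+\alpha c)$.*

*(iii) For $\mu>0$, the inclusion $\mu(z_0-z)\in F(z)+A(z)$ has a unique solution $z^\mu$, and $z^\mu\to\Pi_S(z_0)$ as $\mu\downarrow0$.*

For $a,\alpha\ge0$, expanding the square and using (A1) and (A2) gives
$$\|a(z-z')-\alpha(F(z)-F(z'))\|\le\sqrt{a^2+\alpha^2}\,\|z-z'\|.\tag{3}$$
Thus step $t$ of (P-AGD) is $\sqrt{(1-\beta_t)^2+\alpha_t^2}$-Lipschitz in $z_t$. Equality holds when $A=0$ and $F$ is a rotation by a right angle. This explains the definition of stability.

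### 2.2 Cells of a Polyhedral Problem

In a polyhedral problem, finitely many polyhedra, called pieces, cover $\mathbb R^d$, and $F$ is affine on each. Also $g=\max_i\ell_i$ on its domain $Z=\{z:m_j(z)\le0\text{ for all }j\}$, for finitely many affine functions $\ell_i,m_j$. For a piece $B$ and index sets $I\neq\emptyset$ and $J$, put
$$\begin{aligned}P_1&=\{z\in B\cap Z:\ \ell_i(z)=g(z)\ (i\in I),\ \ m_j(z)=0\ (j\in J)\},\\ P_2&=\operatorname{conv}\{\nabla\ell_i:i\in I\}+\operatorname{cone}\{\nabla m_j:j\in J\}.\end{aligned}$$
We call the nonempty polyhedra $P=P_1\times P_2$ *cells*. By the usual formula for $\partial g$, the graph of $A$ is the union of the cells.

Let $V$ and $V'$ be the subspaces parallel to the affine hulls of $P_1$ and $P_2$. For $z,z'\in P_1$ and $c,c'\in P_2$, monotonicity gives $\pm\langle z-z',c-c'\rangle\ge0$. Hence $V\perp V'$ and $\dim P\le d$.

Let $M:V\to\mathbb R^d$ be the linear part of $F$ on $P_1$, so $\|M\|\le1$. Let $N=\Pi_VM$. Then $N+N^\top$ is positive semidefinite on $V$, so $Nk=0$ implies $N^\top k=0$. Consequently
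$$V=\ker N\oplus U\ \text{ orthogonally},\qquad U:=\operatorname{ran}N,$$
and $N$ is invertible on $U$.

### 2.3 Harmonic Measure

Let $\Omega\subset\mathbb C$ be a bounded convex domain and $\lambda_0\in\Omega$. The harmonic measure $\mathfrak m$ at $\lambda_0$ is the probability measure on $\partial\Omega$ that reproduces the values of harmonic functions at $\lambda_0$. If $f$ is holomorphic near $\overline\Omega$, then
$$\log|f(\lambda_0)|\le\int_{\partial\Omega}\log|f|\,d\mathfrak m.\tag{4}$$
Enlarging the domain does not decrease the measure of a set that remains on the boundary [Ran95, Chapter 4].

For the half-disc $\{|\lambda|<r,\ \operatorname{Re}\lambda>0\}$ and real $\lambda_0$, Nevanlinna's formula [Lev96, Lecture 24] gives the density of $\mathfrak m$ at the boundary point $i\omega$:
$$\frac{\lambda_0}{\pi}\left(\frac1{\lambda_0^2+\omega^2}-\frac{r^2}{r^4+\lambda_0^2\omega^2}\right).\tag{5}$$

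## 3 Main Results

**Theorem 3 (Rates of the smoothed schedule).** *Assume (A1)–(A4). Let $z^\star=\Pi_S(z_0)$ and $R=\|z_0-z^\star\|$. Run (P-AGD) with schedule (2), where $T\ge6$ and $T^{-1/2}\le h\le1$.*

*(a) The schedule is admissible and $e^{h^2T/2}$-stable. For an absolute constant $C_0$,*
$$r^{\tan}(z_T)\le C_0\,e^{h^2T/2}\,\frac{LR}{hT}.$$

*(b) Suppose the problem is polyhedral. There is a finite union $\mathcal H$ of hyperplanes, none containing $\operatorname{dom}A$, with the following property. For each $z_0\notin\mathcal H$ there are $c,C>0$, independent of $T$ and $h$, such that*
$$\|z_T-z^\star\|+r^{\tan}(z_T)\le Ce^{-chT}\qquad\text{whenever }h\le c.$$
*If $F$ is affine, this also holds for every $z_0$ such that $-F(z^\star)$ lies in the relative interior of $A(z^\star)$.*

The last condition is strict complementarity. It holds in every matrix game with a unique equilibrium, because a strictly complementary equilibrium always exists [GT56]. Theorem 1 is the case $h=T^{-1/2}$, after enlarging $C$ to cover the finitely many $T<c^{-2}$.

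For the lower bounds, identify $\mathbb R^2$ with $\mathbb C$. On the problem $F(z)=L\lambda z$, $A=0$, the iterates are $z_t=p_t(\lambda)z_0$, where
$$p_0=1,\qquad p_{t+1}(\lambda)=(1-\beta_t-\alpha_tL\lambda)\,p_t(\lambda)+\beta_t.\tag{6}$$
The game in Theorem 2 has $\lambda=-i\omega$, so its residual is $\omega L|p_T(i\omega)|\,\|z_0\|$. Define
$$I_T:=\int_0^{1/4}\log^+\frac1{|p_T(i\omega)|}\,d\omega .$$

**Theorem 4 (Limits of admissible schedules).** *Consider an admissible schedule.*

*(a) If it is $K$-stable with $1\le K\le e^T$, then $I_T\le30\sqrt{T\log(eK)}$.*

*(b) If it is safe and $T$ exceeds an absolute constant, then $I_T\le2\sqrt T\log^4T$.*

*(c) If it is infinite, then $\sum_t|p_t(i\omega)|=\infty$ for almost every $\omega\in(0,1)$.*

Theorem 2 follows. Indeed, if $I_T=O(\Lambda_T)$, then Fatou's lemma gives $\liminf_T\Lambda_T^{-1}\log^+(1/|p_T(i\omega)|)<\infty$ for almost every $\omega$. There is also a bound at each fixed horizon: by Markov's inequality, $|p_T(i\omega)|\ge e^{-8I_T}$ on at least half of $(0,1/4)$.

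## 4 Proof of Theorem 3

Throughout this section,
$$\sigma=\sqrt{T/h},\qquad q=\sqrt{1+h^2},\qquad w_t=W_{t+1}-W_t,\qquad v=z_0-z^\star,\qquad c^\star=-F(z^\star).$$
Let $\Psi(x)=\Phi(x/\sigma)$ and $\phi=\Psi'$. Let $\xi$ be a random variable on $[T/3,2T/3]$ whose distribution function $G$ equals $(3x/T-1)^2$ on that interval. Then $W_t=\mathbb E\,\Psi(t-\xi)$, which defines $W_t$ for all real $t$.

We have $\phi(x)\le e^{-hx^2/(2T)}$. The standard Mills ratio bound $\Phi'(x)\le(1+|x|)\Phi(x)$ gives
$$\phi(x)\le\Big(\frac1\sigma+\frac{h|x|}T\Big)\Psi(x).\tag{7}$$

### 4.1 Step 1: The Worst-Case Bound

**Lemma 1.** *The weights satisfy:*

*(i) $W_{t+1}\le e^2W_t$ for $0\le t\le T-1$;*

*(ii) $W_T\ge W_{T-1}\ge\frac12$ and $\max\{W_1,w_{T-1}\}\le e^{-hT/72}$;*

*(iii) $\sum_{t=0}^{T-2}\big(|w_{t+1}-w_t|+w_t^2/W_t\big)\le(12+36e^2)/T$.*

*Proof.* For $t\in[0,T]$ we have $|t-\xi|\le T$. Since $1/\sigma\le h\le1$, inequality (7) gives $\frac{d}{dt}W_t\le2W_t$. This proves (i).

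For (ii), note that $\xi-1\ge T/6$ and $T-1-\xi\ge T/6$. Now use $w_{T-1}\le1-W_{T-1}$ and the bound $\Phi(-x)\le e^{-x^2/2}$ for $x\ge0$.

For (iii), write $W=G*\phi$. The function $t\mapsto w_t$ is an average of translates of $G'$, which has total variation $12/T$. This bounds the sum of the first terms.

Next, $\sqrt G$ is $(3/T)$-Lipschitz. By the triangle inequality in $L^2(\phi\,dx)$, so is $t\mapsto\sqrt{W_t}$. Hence $w_t\le6\sqrt{W_{t+1}}/T$, and (i) gives $w_t^2/W_t\le36e^2/T^2$. ∎

*Proof of Theorem 3(a).* Admissibility is clear. The Lipschitz constant of step $t$ given by (3) is $qW_t/W_{t+1}$. So the schedule is $q^T$-stable, and $q^T\le e^{h^2T/2}$.

For the residual we adapt the argument of [SST+26, CZ26]. Since $z^\star=J_{\alpha_tA}(z^\star-\alpha_tF(z^\star))$, inequality (3) gives
$$\|z_{t+1}-z^\star\|\le(1-\beta_t)q\|z_t-z^\star\|+\beta_tR.$$
By induction, $\|z_t-z^\star\|\le q^tR$, and so $\|z_t-z_0\|\le2q^tR$.

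Put $d_t=z_{t+1}-z_t$ and $b_t=w_t/W_t$. Applying Proposition 1(ii) and dividing by $1-\beta_t$, we get $c_{t+1}\in A(z_{t+1})$ with
$$d_t+h\big(F(z_t)+c_{t+1}\big)+b_t(z_{t+1}-z_0)=0.\tag{8}$$
Subtract (8) at time $t$ from (8) at time $t+1$, and take the inner product with $d_{t+1}$. By monotonicity of $A$ and (3),
$$(1+b_{t+1})\|d_{t+1}\|\le q\|d_t\|+2q^{t+1}R\,|b_{t+1}-b_t|.$$
We have $W_{t+1}(1+b_{t+1})=W_{t+2}$ and $W_{t+1}(b_{t+1}-b_t)=w_{t+1}-w_t-w_t^2/W_t$. Therefore $D_t:=q^{-t}W_{t+1}\|d_t\|$ satisfies
$$D_{t+1}\le D_t+2R\big(|w_{t+1}-w_t|+w_t^2/W_t\big),\qquad D_0\le3RW_1.$$
Since $hT\ge\sqrt T$, we have $e^{-hT/72}=O(1/T)$. Lemma 1 now gives $\|d_{T-1}\|=O(q^TR/T)$.

Finally, (8) at time $T-1$ and Lemma 1(ii) give
$$r^{\tan}(z_T)\le\|F(z_T)+c_T\|\le\frac2h\|d_{T-1}\|+\frac4h\,q^TR\,e^{-hT/72}.\tag{9}$$
The right-hand side is $O(q^TR/(hT))$. ∎

### 4.2 Step 2: A Generic Anchor Selects an Affine Cone

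From now on the problem is polyhedral. Call $z_0$ *regular* if there are a cell with associated $V,M,N,U$, vectors $u\in U$ and $\nu\in V^\perp$, and $\delta>0$ such that the following two conditions hold.

- **(R1)** $Mu+\nu=v$.
- **(R2)** Let $\mu,\mu'\in[0,\delta]$, and let $\varepsilon\in V$ and $\varepsilon'\in V^\perp$ have norm at most $\delta$. Then the point $z=z^\star+\mu(u+\varepsilon)$ satisfies
$$F(z)=F(z^\star)+M(z-z^\star),\qquad c^\star+\mu'(\nu+\varepsilon')\in A(z).$$

The next lemma rests on a dimension count, in the spirit of generic nondegeneracy results such as [SR79]. Only the anchor varies, so the problem itself may be degenerate.

**Lemma 2.** *All anchors outside a finite union $\mathcal H$ of hyperplanes, none containing $\operatorname{dom}A$, are regular. If $F$ is affine and $c^\star$ lies in the relative interior of $A(z^\star)$, then $z_0$ is regular.*

*Proof.* **The exceptional set.** For a cell $P=P_1\times P_2$, let $F_P$ be the affine extension of $F|_{P_1}$ to $\operatorname{aff}P_1$. Consider the affine space and the affine map
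$$\mathcal E_P=\{(z,u,\nu)\in\operatorname{aff}P_1\times U\times V':\ -F_P(z)\in\operatorname{aff}P_2\},\qquad\pi(z,u,\nu)=(z+u,\,-F_P(z)+\nu).$$
The map $\pi$ is injective on $\mathcal E_P$. Indeed, two points of $\mathcal E_P$ satisfy $M(z-z')\in V'\subseteq V^\perp$, so $z-z'\in\ker N$. If their images agree, then also $z-z'\in U$. Hence $z=z'$, and then $u=u'$ and $\nu=\nu'$.

Let $Q$ be a face of $P$ with $\dim Q<d$, possibly $P$ itself. Then $\pi^{-1}(\operatorname{aff}Q)$ has dimension less than $d$. Its image under $(z,u,\nu)\mapsto z+Mu+\nu$ therefore lies in a hyperplane of $\mathbb R^d$. Let $\mathcal H_0$ be the union of these hyperplanes over all $P$ and $Q$.

**The direction $(u,\nu)$.** Fix $z_0\notin\mathcal H_0$. Take $z^\mu$ from Proposition 1(iii), and put $c^\mu=\mu(z_0-z^\mu)-F(z^\mu)\in A(z^\mu)$. Some cell $P$ contains $(z^\mu,c^\mu)$ along a sequence $\mu\downarrow0$. It also contains the limit $p^\star=(z^\star,c^\star)$.

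Along this sequence, the vectors $u^\mu=(z^\mu-z^\star)/\mu\in V$ and $\nu^\mu=(c^\mu-c^\star)/\mu\in V'$ satisfy
$$Mu^\mu+\nu^\mu+\mu u^\mu=v,\qquad\mu u^\mu\to0.$$
Projecting onto $\ker N$ gives $\mu\Pi_{\ker N}u^\mu=\Pi_{\ker N}v$. The left side tends to zero and the right side is constant, so both vanish. Thus $u^\mu\in U$.

Projecting onto $U$ now gives $u^\mu\to u:=N^{-1}\Pi_Uv$. Hence $\nu^\mu\to\nu:=v-Mu\in V'$, which is (R1).

**The cone.** The cone of feasible directions of a polyhedron is closed. So $p^\star+2\mu_0(u,\nu)\in P$ for some $\mu_0>0$. Let $Q$ be the face of $P$ that has $p^\star+\mu_0(u,\nu)$ in its relative interior. Then $Q$ contains $p^\star$, so $\operatorname{aff}Q$ contains $p^\star+(u,\nu)=\pi(z^\star,u,\nu)$.

Since $z^\star+Mu+\nu=z_0\notin\mathcal H_0$, we must have $\dim Q=d$. Therefore $Q=P$ and $V'=V^\perp$. It follows that $z^\star+\mu_0(u+\varepsilon)\in P_1$ and $c^\star+\mu_0(\nu+\varepsilon')\in P_2$ for all small $\varepsilon\in V$ and $\varepsilon'\in V^\perp$. Convexity of $P_1$ and $P_2$ gives (R2).

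**Feasible anchors.** Let $X=\operatorname{aff}\operatorname{dom}A$. Adding to $z_0$ a vector $\zeta$ normal to $X$ preserves regularity. Indeed, $z^\star$ is unchanged, $\zeta\in V^\perp$, and $A(z)+\mathbb R\zeta=A(z)$, so $\nu$ can be replaced by $\nu+\zeta$.

Choose such a $\zeta$ with $X+\zeta\not\subseteq\mathcal H_0$. Then $\mathcal H=\{z:\Pi_X(z)+\zeta\in\mathcal H_0\}$ contains every irregular anchor. It is a finite union of hyperplanes, none of which contains $X$.

**Strict complementarity.** Let $F$ be affine. Take the cell given by $B=\mathbb R^d$ and all indices active at $z^\star$. Then $P_2=A(z^\star)$, and $P_1$ coincides near $z^\star$ with $z^\star+(V')^\perp$. So $V'=V^\perp$, and by hypothesis $p^\star$ lies in the relative interior of $P$.

For small $k\in\ker N$, we have $c^\star\mp Mk\in P_2$, so $z^\star\pm k\in S$. Since $z^\star=\Pi_S(z_0)$, this forces $v\perp\ker N$. Then $u=N^{-1}\Pi_Vv$ and $\nu=v-Mu\in V^\perp$ satisfy (R1), and (R2) holds for small $\delta$. ∎

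### 4.3 Step 3: The Response to One Gaussian Pulse

Fix a regular anchor. For the rest of this section, constants in $O(\cdot)$ may depend on the problem and the anchor, but not on $T$ or $h$.

Let $\kappa\ge1$ bound the norm of $N^{-1}$ on $U$. Choose $\eta\in(0,1/6]$ so small that
$$2e^2\eta\le\delta,\qquad\theta:=e^4\eta\kappa\le1/e,\qquad2\theta\|u\|\le\delta.$$
Put $c=\eta^2/32$. By Step 1, the finitely many horizons $T<\eta^{-4}$ affect only the constant $C$. So assume $T\ge\eta^{-4}$. Then
$$n:=\lfloor\eta^2hT\rfloor\ge1,\qquad1/\sigma\le\eta h,\qquad2\le\eta T<T/3-1.$$
Write $\Delta f(x)=f(x+1)-f(x)$. Let $\bar\phi$ equal $\phi$ on $[-\eta T,\eta T]$ and zero elsewhere.

**Lemma 3.** *If $|x|\le\eta T$ and $1\le j\le n$, then $|\Delta^j\phi(x)|\le(e^4\eta h)^j\phi(x)$.*

*Proof.* We have $\Delta^j\phi(x)=\phi^{(j)}(x')$ for some $x'\in[x,x+j]$. Let $r=j/(\eta h)\ge j$. Then $r|x|/\sigma^2\le j$ and $r^2/\sigma^2=j^2/(\eta^2hT)\le j$. So for complex $|\zeta|\le2r$,
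$$|\phi(x+\zeta)|\le\phi(x)\exp\!\Big(\frac{2r|x|+2r^2}{\sigma^2}\Big)\le e^{4j}\phi(x).$$
Cauchy's estimate on the circle of radius $r$ about $x'$ gives $|\phi^{(j)}(x')|\le j!\,r^{-j}e^{4j}\phi(x)$. Now use $j!\le j^j$. ∎

**Lemma 4.** *There is a function $Y:\mathbb R\to U$ such that for all real $x$:*

*(i) $Y(x)=h^{-1}\bar\phi(x)\,(u+\varepsilon(x))$, where $\varepsilon(x)\in U$ and $\|\varepsilon(x)\|\le\delta$;*

*(ii) $\|\Delta Y(x)+hNY(x)-\bar\phi(x)Nu\|=O(h^{-1}e^{-4chT})$, uniformly in $x$.*

*Proof.* Define
$$\widetilde Y(x)=\frac1h\sum_{j=0}^{n-1}\Big(-\frac1h\Big)^j\Delta^j\phi(x)\,N^{-j}u.$$
Let $Y=\widetilde Y$ on $[-\eta T,\eta T]$ and $Y=0$ elsewhere. Lemma 3 gives (i), with $\|\varepsilon(x)\|\le\sum_{j\ge1}\theta^j\|u\|\le\delta$.

The sum telescopes under $\Delta+hN$:
$$\Delta\widetilde Y+hN\widetilde Y-\phi Nu=-\Big(-\frac1h\Big)^n\Delta^n\phi\;N^{1-n}u.$$
If both $x$ and $x+1$ lie in $[-\eta T,\eta T]$, Lemma 3 bounds the norm in (ii) by $\theta^n\|u\|=O(e^{-\eta^2hT})$.

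Otherwise $|x|$ and $|x+1|$ are both at least $\eta T/2$. Then $\bar\phi\le e^{-\eta^2hT/8}=e^{-4chT}$ at both points, and (i) bounds each term in (ii). ∎

### 4.4 Step 4: From Pulses to the Last Iterate

*Proof of Theorem 3(b).* Let $\xi'=\xi-\upsilon$, where $\upsilon$ is uniform on $[0,1]$ and independent of $\xi$. Then $w_t=\mathbb E\,\phi(t-\xi')$. Define
$$\bar w_t=\mathbb E\,\bar\phi(t-\xi'),\qquad y_t=\mathbb E\,Y(t-\xi'),\qquad\mu_t=\frac{\bar w_t}{hW_t}.$$
We record four facts.

1. By Lemma 4(i), $y_t=h^{-1}\bar w_t(u+\varepsilon_t)$ with $\varepsilon_t\in U$ and $\|\varepsilon_t\|\le\delta$.
2. We have $0\le w_t-\bar w_t\le e^{-\eta^2hT/2}$.
3. For $t\in\{0,T-1,T\}$, we have $|t-\xi'|\ge T/3-1>\eta T$, so $\mu_t=0$.
4. By (7), $\bar\phi\le2\eta h\Psi$, so $\bar w_t\le2\eta hW_{t+1}$. With Lemma 1(i) and fact 3, this gives $\mu_t\le\delta$ for $0\le t\le T$.

The approximate trajectory is
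$$\hat z_t=z^\star+\frac{y_t}{W_t}=z^\star+\mu_t(u+\varepsilon_t),\qquad\hat c_{t+1}=c^\star+\mu_t\big(\nu-\Pi_{V^\perp}M\varepsilon_t\big).$$
By (R2), $\hat c_{t+1}\in A(\hat z_{t+1})$ for $0\le t<T$. By (R1) and (R2), $F(\hat z_t)+\hat c_{t+1}=\mu_t(v+N\varepsilon_t)$. Hence
$$hW_t\big(F(\hat z_t)+\hat c_{t+1}\big)=\bar w_tv+hNy_t-\bar w_tNu.$$
The weighted defect of this trajectory in (P-AGD) is therefore
$$\begin{aligned}E_t&:=W_{t+1}\Big[\hat z_{t+1}+\alpha_t\hat c_{t+1}-(1-\beta_t)\hat z_t-\beta_tz_0+\alpha_tF(\hat z_t)\Big]\\&=y_{t+1}-y_t-w_tv+hW_t\big(F(\hat z_t)+\hat c_{t+1}\big)\\&=\big(y_{t+1}-y_t+hNy_t-\bar w_tNu\big)-(w_t-\bar w_t)v.\end{aligned}$$
Averaging Lemma 4(ii) and using fact 2, we get $\|E_t\|=O(h^{-1}e^{-4chT})$.

Since $\hat z_{t+1}=J_{\alpha_tA}(\hat z_{t+1}+\alpha_t\hat c_{t+1})$, nonexpansiveness and (3) give
$$W_{t+1}\|z_{t+1}-\hat z_{t+1}\|\le qW_t\|z_t-\hat z_t\|+\|E_t\|.$$
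By fact 3, $\hat z_0=\hat z_{T-1}=\hat z_T=z^\star$. By Lemma 1(ii), the initial weighted error is $W_0R\le Re^{-hT/72}$, and $4c\le1/72$. So for $t\in\{T-1,T\}$,
$$\|z_t-z^\star\|=O\big(q^T\,T\,h^{-1}e^{-4chT}\big).$$
Together with (9) and $h^{-2}\le T$, this yields
$$\|z_T-z^\star\|+r^{\tan}(z_T)=O\big(q^T\,T^2e^{-4chT}\big).$$
If $h\le c$, then $q^T\le e^{chT/2}$. Also $T^2\le(hT)^4$. The bound is therefore $O(e^{-chT})$. ∎

## 5 Proof of Theorem 4

Write $a_t=1-\beta_t$ and $\Omega=\{\lambda:|\lambda|\le\frac12,\ \operatorname{Re}\lambda\ge0\}$. Recursion (6) is equivalent to
$$1-p_{t+1}=(a_t-\alpha_t\lambda)(1-p_t)+\alpha_t\lambda.\tag{10}$$

### 5.1 Step 1: From a Flat Quadratic to Rotations

**Lemma 5.** *Let $f$ be holomorphic near $\Omega$, with $|f|\le\min\{1,|p_T|\}$ on $\Omega$. Then for $0<\lambda_0\le1/4$,*
$$I_T\le\frac1{\lambda_0}\log\frac1{|f(\lambda_0)|}.$$

*Proof.* For $r=1/2$ and $0\le\omega\le1/4$, the density (5) is at least $(8-4)\lambda_0/\pi\ge\lambda_0$. Since $\log|f|\le0$, inequality (4) gives
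$$\log|f(\lambda_0)|\le\lambda_0\int_0^{1/4}\log|f(i\omega)|\,d\omega\le-\lambda_0I_T.\qquad∎$$

### 5.2 Step 2: Stable Schedules

*Proof of Theorem 4(a).* Let $Q_k(\tau)=\prod_{j=k}^{T-1}(a_j^2+\tau\alpha_j^2)$. Stability says $Q_k(1)\le K^2$. We claim that
$$Q_k(\tau)\le K^{4\tau}\qquad(0\le\tau\le\tfrac12).\tag{11}$$
To see this, put $X=a_j^2+\alpha_j^2\in(0,2]$. If $X\le1$, then $a_j^2+\tau\alpha_j^2\le X\le X^{2\tau}$. If $X>1$, then $a_j^2+\tau\alpha_j^2\le1+\tau(X-1)\le X^{2\tau}$, because $\log X\ge(X-1)/2$. Multiplying over $j$ proves (11).

For $0\le\tau<\tau'$,
$$\frac{Q_{k+1}(\tau)}{Q_{k+1}(\tau')}-\frac{Q_k(\tau)}{Q_k(\tau')}=(\tau'-\tau)\,\frac{\alpha_k^2\,Q_{k+1}(\tau)}{Q_k(\tau')}.$$
The left sides sum to at most one, so
$$\sum_{k<T}\alpha_k^2Q_{k+1}(\tau)\le\frac{\max_kQ_k(\tau')}{\tau'-\tau}.\tag{12}$$

Let $\lambda\in\Omega$. By (10), $1-p_T(\lambda)=\lambda\sum_k\alpha_k\prod_{j>k}(a_j-\alpha_j\lambda)$. Also $|a_j-\alpha_j\lambda|^2\le a_j^2+|\lambda|^2\alpha_j^2$. Apply Cauchy–Schwarz, then (11) and (12) with $\tau=|\lambda|^2$ and $\tau'=\tau+1/(4\log(eK))\le\frac12$. This gives
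$$|1-p_T(\lambda)|\le\Lambda|\lambda|\,K^{2|\lambda|^2},\qquad\Lambda:=4\sqrt{T\log(eK)}.$$

On $\Omega$ we have $\operatorname{Re}(\lambda^2-\lambda)\le-|\lambda|^2$ and $1+\Lambda|\lambda|\le2|1+\Lambda\lambda|$. So Lemma 5 applies to
$$f(\lambda)=\frac{p_T(\lambda)\,K^{2(\lambda^2-\lambda)}}{2(1+\Lambda\lambda)}.$$
Take $\lambda_0=1/(4\Lambda)$. Since $K\le e^T$, we have $\log K\le\Lambda/4$, so $K^{2\lambda_0}\le e^{1/8}$. Hence $p_T(\lambda_0)\ge1/2$ and $f(\lambda_0)\ge1/6$. We conclude that $I_T\le4\Lambda\log6\le30\sqrt{T\log(eK)}$. ∎

**Remark (Long steps).** For bounded $K$, the restriction $\alpha_t\le1/L$ can be dropped. Taking $\tau'=1$ in (12) gives $|1-p_T(\lambda)|\le2K\sqrt T|\lambda|$ on $\Omega$ for arbitrary positive steps. Lemma 5, applied to $p_T(\lambda)/(2+4K\sqrt T\lambda)$ at $\lambda_0=1/(4K\sqrt T)$, then gives $I_T=O(K\sqrt T)$.

### 5.3 Step 3: Safe Schedules

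A safe schedule need not be stable, so this case requires a hard instance. In this subsection $T$ exceeds an absolute constant, and $\Lambda:=\sqrt T\log^3T$.

**Lemma 6.** *Every safe admissible schedule satisfies $p_T(1/\Lambda)\ge1/2$.*

*Proof.* Suppose not, and put $s_t=1-p_t(1/\Lambda)$. By (10),
$$s_0=0,\qquad s_{t+1}=a_ts_t+\frac{\alpha_t}\Lambda(1-s_t),\qquad s_T>\tfrac12.$$
In particular, $s_t\in[0,1]$ and $s_{t+1}\le s_t+\alpha_t/\Lambda$.

Choose a level $\ell\in[\frac18,\frac14]$ at distance at least $1/(20T)$ from each of $s_0,\dots,s_{T-1}$. This is possible because the excluded set has measure at most $1/10$. Let $k<T$ be the last index with $s_k<\ell$. Then
$$\Theta:=\sum_{k<j<T}\alpha_j\ge\Lambda(s_T-s_{k+1})\ge\Lambda/8.$$

**The instance.** Let $\chi(s)=\max\{\ell-s,0\}/\Lambda$. For $\lambda\in\Omega$ with $\operatorname{Re}\lambda\ge1/\Lambda$, consider $A=0$ and
$$F(s,x)=\Big(\frac{s-1}\Lambda,\ \lambda x-\chi(s)\Big)\qquad\text{on }\mathbb R\times\mathbb C.$$
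This is a $(1/\Lambda)$-strongly monotone, $\frac12$-Lipschitz affine map plus a $(1/\Lambda)$-Lipschitz map. So it is monotone and $1$-Lipschitz, and it vanishes at $(1,0)$.

From the anchor $(0,0)$, the iterates are $(s_t,x_t(\lambda))$, where the polynomials $x_t$ satisfy
$$x_0=0,\qquad x_{t+1}=(a_t-\alpha_t\lambda)x_t+\alpha_t\chi(s_t).$$
Put $H=x_{k+1}$. The forcing vanishes after time $k$, and safety gives $|\lambda x_T(\lambda)|\le T$. Therefore
$$|H(\lambda)|\prod_{k<j<T}|a_j-\alpha_j\lambda|\le T\Lambda.\tag{13}$$

Let $n=\lceil\log T\rceil$, $\rho=n^{-2}$ and $\lambda_c=1/\Lambda+\rho$. We will contradict (4) for $H$ on the rectangle
$$\mathcal R=\lambda_c+\rho\big([-1,1]+i[-n,n]\big).$$
For large $T$, every $\lambda\in\mathcal R$ satisfies $\operatorname{Re}\lambda\ge1/\Lambda$ and $|\lambda|^2\le\rho^2(9+n^2)\le2\rho\le\frac14$.

**The right side, top and bottom.** If $|\lambda|^2\le\operatorname{Re}\lambda$, then $|a-\alpha\lambda|\le1$ for all $a,\alpha\in[0,1]$. By convexity it suffices to check this at $a=0$ and $a=1$. Hence $|x_t|\le T$ for all $t\le T$, both on the right side of $\mathcal R$ and at $\lambda_c$. On all of $\mathcal R$, the bound $|x_{t+1}|\le2|x_t|+1$ gives $|H|\le2^T$.

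**The left side.** Let $\lambda=1/\Lambda+iy$ and $k<j<T$. Both $s_j$ and $s_{j+1}$ are at least $1/8$, so
$$1\ge a_j-\frac{\alpha_j}\Lambda=\frac{s_{j+1}-\alpha_j/\Lambda}{s_j}\ge\frac{s_{j+1}}{s_j}\,e^{-16\alpha_j/\Lambda}.$$
It follows that
$$|a_j-\alpha_j\lambda|\ge\Big(a_j-\frac{\alpha_j}\Lambda\Big)\sqrt{1+\alpha_j^2y^2}\ge\frac{s_{j+1}}{s_j}\exp\Big(-\frac{16\alpha_j}\Lambda+\frac{\alpha_j^2y^2}4\Big).$$
Multiply over $j$, and use $s_T/s_{k+1}\ge\frac12$ and $\sum_j\alpha_j^2\ge\Theta^2/T$. Then (13) gives
$$\log|H(1/\Lambda+iy)|\le\log(2T\Lambda)+\frac{16\Theta}\Lambda-\frac{y^2\Theta^2}{4T}.$$

**The center.** By the choice of $\ell$, we have $\chi(s_k)\ge1/(20T\Lambda)$ and $\alpha_k\ge\Lambda(s_{k+1}-s_k)\ge\Lambda/(20T)$. So $\alpha_k\chi(s_k)\ge1/(400T^2)$. If $a_j-\alpha_j\lambda_c\ge0$ for all $j\le k$, then $H(\lambda_c)$ is at least this large.

Otherwise, let $m\le k$ be the last index at which this factor is negative. Then $a_m<\lambda_c$, so $s_{m+1}\le\lambda_c+1/\Lambda\le1/16$. Since $s_{k+1}\ge1/8$, we get $m<k$ and $\sum_{m<j\le k}\alpha_j\ge\Lambda/16$. The factors with $m<j\le k$ lie in $[0,e^{-\alpha_j\lambda_c}]$, and $|x_{m+1}(\lambda_c)|\le T$. In either case,
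$$H(\lambda_c)\ge\frac1{400T^2}-Te^{-\rho\Lambda/16}\ge T^{-3}.$$

**The contradiction.** Rescale $\mathcal R$ to $[-1,1]\times[-n,n]$. The harmonic function $\cos x\cosh y/(\cos1\cosh n)$ is nonnegative there, and it is at least one on the top and bottom. So these two sides together have harmonic measure at most $4e^{-n}\le4/T$ at the center.

The part of the left side of $\mathcal R$ with $\rho\le\operatorname{Im}\lambda\le2\rho$ has harmonic measure at least an absolute constant $c_0>0$, by comparison with the case $n=3$.

Put $\vartheta=\Theta/\Lambda\ge1/8$. Inequality (4) now gives
$$-3\log T\le4\log2+\log(2T\Lambda)+16\vartheta-\frac{c_0}4\cdot\frac{\rho^2\Lambda^2}T\,\vartheta^2.$$
For large $T$ we have $\rho^2\Lambda^2/T\ge\frac12\log^2T$. The inequality then fails for every $\vartheta\ge1/8$, once $T$ exceeds an absolute constant. ∎

*Proof of Theorem 4(b).* Safety on the problems $F(z)=\lambda z$, $\lambda\in\Omega$, shows that $f(\lambda)=\lambda p_T(\lambda)/T$ satisfies the hypothesis of Lemma 5. Lemma 6 gives $f(1/\Lambda)\ge1/(2T\Lambda)$. Hence $I_T\le\Lambda\log(2T\Lambda)\le2\sqrt T\log^4T$. ∎

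### 5.4 Step 4: Schedules without a Horizon

*Proof of Theorem 4(c).* By (6), $\beta_t\le|p_{t+1}(i\omega)|+2|p_t(i\omega)|$ for $\omega\in(0,1)$. This settles the case $\sum_t\beta_t=\infty$.

Suppose instead that $\sum_t\beta_t<\infty$, and choose $m$ with $\prod_{j\ge m}a_j\ge1/2$. For $\operatorname{Re}\lambda\le0$ we have $|a_j-\alpha_j\lambda|\ge a_j$. Therefore
$$\frac{p_t(\lambda)}{\prod_{j=m}^{t-1}(a_j-\alpha_j\lambda)}=p_m(\lambda)+\sum_{k=m}^{t-1}\frac{\beta_k}{\prod_{j=m}^{k}(a_j-\alpha_j\lambda)}$$
converges uniformly on the closed left half-plane to a continuous function $\psi$ with $\psi(0)\ge1$.

The function $\psi(\lambda)/(1-\lambda)^m$ is bounded, holomorphic in the open half-plane, and not identically zero. By the boundary uniqueness theorem for bounded holomorphic functions, $\psi(i\omega)\ne0$ for almost every $\omega$. For each such $\omega$, $\liminf_t|p_t(i\omega)|\ge|\psi(i\omega)|/2>0$. ∎
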